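# An Exact Law for the Learning Rate of Adaptive Conformal Inference on Arbitrary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Conformal Inference (ACI) reaches its target coverage $1-\alpha$ on every time series, whatever its learning rate $\gamma>0$. Its efficiency depends strongly on $\gamma$, in a way that has been described only for particular stochastic models. We compute this dependence for every sequence and every horizon. When the first level is drawn uniformly from a window of width $\gamma$, the derivative in $\gamma$ of the expected pinball loss per round is $\alpha(1-\alpha)/2$ minus an explicit sum of squares. Raising the rate from $\gamma$ to $\gamma'$ therefore never costs more than $\alpha(1-\alpha)(\gamma'-\gamma)/2$ per round. It also always shifts the misses from large scores to small ones. We then determine the price of not knowing $\gamma$. The minimax regret against the best rate in $(0,1]$ is of order $\sqrt{T\log\log T}$, and a deterministic, parameter-free and valid method attains it. Against ACI with its usual deterministic start, no method has sublinear regret: the price is $\alpha(1-\alpha)\gamma$ per round, with a sharp constant as $\gamma\to0$.

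## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any forecaster into valid prediction intervals when the data are exchangeable. For time series, a standard substitute is ACI (Gibbs and Candès, 2021). It raises the quantile level after a miss and lowers it after a hit, at a learning rate $\gamma$. Since every $\gamma>0$ gives the right long-run coverage, the choice of $\gamma$ is largely a question of efficiency.

Zaffran et al. (2022) raised this question for time series with general dependency. They expanded the long-run length to first order in $\gamma$ in the exchangeable case. For AR(1) residuals they proved that the long-run length exists and studied it by simulation. They also proposed AgACI, which aggregates a grid of learning rates under the pinball loss, and left its validity and efficiency open. Their work poses two problems. What does $\gamma$ do on a series about which nothing is assumed? And can a valid method without parameters perform as well as the best $\gamma$?

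Later work has used other benchmarks. Gibbs and Candès (2024), Bhatnagar et al. (2023) and Liu et al. (2026) bound the pinball regret against fixed or slowly moving thresholds, or against finitely many experts. Angelopoulos et al. (2024) and Gui et al. (2026) study how methods with long-run coverage behave on i.i.d. data. Srinivas (2025) and Principato and Stoltz (2025) study the lengths that other algorithms can attain. For dependent data, the best rate of ACI is still located by simulation (El Halabi and Brandt, 2026).

Regret bounds are poorly suited to comparing two rates. ACI with rate $\gamma$ moves by order $\gamma$ in every round. Taking it as a comparator for a rate $\gamma'$, the path-length bound of Zinkevich (2003) gives an excess loss of order $\gamma/\gamma'+\gamma'$ per round. This says nothing when the two rates are comparable.

**Contributions.** We answer both questions for the pinball loss, the criterion that AgACI optimises.

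- We give exact formulas, on every sequence, for the derivatives in $\gamma$ of the loss, the size of the missed scores and the length. The first two yield monotonicity laws that need no assumption (Section 3.1).
- We prove an ergodic theorem for ACI on every weakly mixing series. We also confine its long-run length, up to $O(\gamma)$, to an interval that shrinks as $\gamma$ grows (Section 3.2).
- We construct a valid parameter-free method that competes with all rates in $(0,1]$, and prove two matching lower bounds (Section 4).

The closest precedent we know concerns exponential weights. There the cumulative mix loss is monotone in the learning rate (de Rooij et al., 2014), and Koolen et al. (2014) use this to learn the rate. We know of no earlier counterpart for ACI or for gradient methods.

## 2 Setting: ACI on an arbitrary time series

Fix $\alpha\in(0,1)$ and write $\sigma^2=\alpha(1-\alpha)$. At time $t$ we have nested intervals $[\hat\mu_t(x_t)\pm Q_t(\theta)]$, indexed by a level $\theta$. They are taken to miss when $\theta<0$ and to cover when $\theta\ge1$. Let $u_t\in[0,1]$ be the smallest level that covers $y_t$. ACI is the recursion
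$$
e_t=\mathbf 1\{u_t>\theta_t\},\qquad \theta_{t+1}=\theta_t+\gamma(e_t-\alpha).
$$
In the notation of Zaffran et al., $\theta_t=1-\alpha_t$. The sequence $(u_t)$ depends on the data and the forecaster, but not on the state of ACI. We treat it as fixed and arbitrary.

**Three instances.** In quantile tracking (Angelopoulos et al., 2023), $Q_t$ is the identity and $u_t$ is the conformity score, scaled to $[0,1]$. In the theoretical setting of Zaffran et al., $Q_t=Q$ is a fixed continuous quantile function, constant outside $[0,1]$, and the score is $Q(u_t)$. With a refitted model and a sliding calibration set, $u_t$ is the normalised rank of the new score.

**How efficiency is measured.** The pinball loss is $\rho(\theta,u)=(\alpha-\mathbf 1\{u>\theta\})(\theta-u)$. For a half-length $r$ and an absolute residual $s$, the interval score (Gneiting and Raftery, 2007) is
$$
2r+\tfrac2\alpha(s-r)_+=2s+\tfrac2\alpha\rho(r,s).
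$$
It is proportional to the sum of the two losses used by AgACI. For a nondecreasing function $Q$, we study the loss, the size of the missed scores and the length:
$$
\begin{aligned}
P_T^Q(\gamma)&=\mathbb E\sum_{t\le T}\rho\big(Q(\theta_t),Q(u_t)\big),\\
M_T^Q(\gamma)&=\mathbb E\sum_{t\le T}(e_t-\alpha)\big(Q(u_t)-Q(1-\alpha)\big),\\
L_T^Q(\gamma)&=\mathbb E\sum_{t\le T}2Q(\theta_t).
\end{aligned}
$$
We omit $Q$ when it is the identity.

**Random start.** These expectations are over a single draw,
$$
\theta_1=1-\alpha+\gamma(V-\alpha),\qquad V\sim\mathrm{Unif}[0,1).
$$
After this draw ACI runs unchanged. The *usual start* is $V=\alpha$, and we write $P_T^\circ(\gamma)=\sum_{t\le T}\rho(\theta_t,u_t)$ for its loss.

Our tool is the deterministic sequence
$$
b_1=1-\alpha,\qquad b_{t+1}=\text{the point of }[\,b_t-\gamma\alpha,\ b_t+\gamma(1-\alpha)\,]\text{ nearest to }u_t. \tag{1}
$$
This is the implicit, or proximal, gradient method for the pinball loss (see Kulis and Bartlett, 2010).

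**Lemma 2.1.** *For every $V$, the level $\theta_t$ lies in $I_t=[b_t-\gamma\alpha,\ b_t+\gamma(1-\alpha))$. Under the random start it is uniform on $I_t$, and*
$$
\mathbb E e_t=\alpha+\frac{b_{t+1}-b_t}{\gamma},\qquad
\mathbb E\rho(\theta_t,u_t)=\frac{\sigma^2\gamma}{2}+\frac{(b_t-u_t)^2-(b_{t+1}-u_t)^2}{2\gamma}. \tag{2}
$$

The lemma is elementary, and a uniform offset is the classical dither of quantisation theory (Schuchman, 1964). It matters here because $\theta_t$ is discontinuous in $\gamma$, whereas $b_t$ can be differentiated.

## 3 Impact of $\gamma$ under general dependency

**Approach.** We differentiate the trajectory (1) with respect to $\gamma$, with the data held fixed. Call $t$ a *contact time* if $b_{t+1}=u_t$. At such a time the recursion forgets $\gamma$, and between two such times it is affine in $\gamma$.

### 3.1 Arbitrary sequences

Let $z_1,\dots,z_n$ be the values of $u_t$ at the successive contact times $t\le T$. Put $z_0=b_1$ and $z_{n+1}=b_{T+1}$. Let $a_t$ be the value at the last contact time strictly before $t$, or $z_0$ if there is none.

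**Theorem 3.1.** *Let $u_1,\dots,u_T$ be arbitrary and let $Q$ be nondecreasing. The functions $P_T$ and $M_T^Q$ are continuous on $(0,\infty)$. For all but finitely many $\gamma$,*
$$
\frac{dP_T}{d\gamma}=\frac{\sigma^2T}{2}-\frac1{2\gamma^2}\sum_{i=1}^{n+1}(z_i-z_{i-1})^2, \tag{3}
$$
$$
\frac{dM^Q_T}{d\gamma}=-\frac1{\gamma^2}\sum_{i=1}^{n}\big(Q(z_i)-Q(z_0)\big)(z_i-z_{i-1})\ \le\ 0. \tag{4}
$$
*If $Q$ is Lipschitz, then also*
$$
\frac{dL^Q_T}{d\gamma}=\frac2\gamma\sum_{t\le T}\mathbb E\big[Q'(\theta_t)(\theta_t-a_t)\big]. \tag{5}
$$

**Corollary 3.2.** *The following hold for every sequence, every $T$ and all $0<\gamma\le\gamma'\le1$.*

*(a) $P_T(\gamma')\le P_T(\gamma)+\sigma^2(\gamma'-\gamma)T/2$. Equality holds when $u_t\equiv1-\alpha$.*

*(b) For every $v\ge1-\alpha$, the expected number of misses with $u_t>v$ is nonincreasing in $\gamma$. For every $v<1-\alpha$, the expected number of misses with $u_t\le v$ is nondecreasing in $\gamma$.*

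*(c) If $Q$ is nondecreasing and $\Lambda$-Lipschitz, then $P^Q_T(\gamma')\le P^Q_T(\gamma)+\Lambda(\sigma^2\gamma'T/2+3)$.*

*(d) For the usual start, $|P_T^\circ(\gamma)-P_T(\gamma)|\le\sigma^2\gamma T+2$. Hence $P^\circ_T(\gamma')\le P^\circ_T(\gamma)+2\sigma^2\gamma'T+4$.*

*(e) If each $u_t$ is repeated $k$ times in a row, the expected pinball loss per round at rate $\gamma$ is nonincreasing in $k$.*

**Interpretation of the result.**

1. The loss is a linear cost $\sigma^2\gamma T/2$, the same for all data, plus a nonnegative and nonincreasing function of $\gamma$. Formula (3) decides from a single run whether a slightly larger rate would have done better.
2. On i.i.d. uniform ranks, the best fixed level loses $\sigma^2/2$ per round. Raising $\gamma$ by $0.01$ thus costs at most $1\%$ of that amount on any series, including those with trends, seasonality or breaks. A run at rate $\gamma'$ is within $\sigma^2\gamma'/2$ per round of every slower run.
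3. Zaffran et al. noticed on a simulated path that a larger $\gamma$ catches large residuals sooner and misses some small ones. Part (b) shows that this happens on every sequence and at every threshold. Part (e) is an exact analogue, for the pinball loss, of their numerical finding that persistence helps ACI.

**The length alone obeys no such law.** Take a sequence of period $N$, made of $\beta N$ ones followed by $(1-\beta)N$ zeros, with $0<\beta<\alpha$. For $\gamma=N^{-2}$, the value of $b_t$ at the end of a period decreases until it reaches $0$. From then on $b_t\le1/N$. For $\gamma'=N^{-1/2}$, we have $b_t=u_t$ in all but $O(\sqrt N)$ rounds of each period. As $N\to\infty$ both rates vanish, yet the mean levels tend to $0$ and $\beta$. The next subsection gives what does hold for the length.

### 3.2 Stationary case

**Theorem 3.3.** *Let $(u_t)_{t\in\mathbb Z}$ be stationary and weakly mixing, and let $\gamma>0$.*

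*(i) The recursion in (1) has a stationary solution $(b_t^*)$, and almost surely $b_t=b_t^*$ for all large $t$.*

*(ii) Given the data, let $\theta^*$ be uniform on $[b_0^*-\gamma\alpha,\ b_0^*+\gamma(1-\alpha))$. For every fixed $V$ and continuous $h$, the average $T^{-1}\sum_{t\le T}h(\theta_t,u_t)$ converges almost surely to a constant. The mean of this constant over $V$ is $\mathbb Eh(\theta^*,u_0)$. If $\alpha$ is irrational, the constant does not depend on $V$.*

*(iii) Let $Q$ be nondecreasing and $\Lambda$-Lipschitz, and put*
$$
S_{\rm miss}(\gamma)=\mathbb E[Q(u_0)\mid u_0>\theta^*],\qquad S_{\rm cov}(\gamma)=\mathbb E[Q(u_0)\mid u_0\le\theta^*].
$$
*Then $S_{\rm miss}$ is nonincreasing and $S_{\rm cov}$ is nondecreasing. For some $J\in[0,\Lambda\sigma^2\gamma/2]$, the expected long-run interval score equals $2S_{\rm miss}(\gamma)+2J/\alpha$, and the expected long-run length satisfies*
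$$
2S_{\rm cov}(\gamma)-\frac{2J}{1-\alpha}\ \le\ 2\,\mathbb EQ(\theta^*)\ \le\ 2S_{\rm miss}(\gamma)+\frac{2J}{\alpha}.
$$

**Interpretation of assumptions.** No Markov property, density or mixing rate is required. Weak mixing holds for every strongly mixing series and for stationary Gaussian series whose covariance tends to zero. It is inherited by time-invariant functions of the data, such as the ranks produced by refitting and recalibrating on a sliding window. Part (ii) thus extends the convergence statements in Theorems 3.1 and 3.2 of Zaffran et al., for stationary data, to the procedure used in practice.

### 3.3 Other losses

The monotonicity behind (3) extends to convex losses in any dimension. Let $\ell_1,\dots,\ell_T:\mathbb R^d\to\mathbb R$ be convex and fix $x_1$.

**Proposition 3.4.** *(a) If $x_{t+1}=\operatorname{prox}_{\gamma\ell_t}(x_t)$, then $\sum_t\min_x\{\ell_t(x)+\|x-x_t\|^2/(2\gamma)\}$ is nonincreasing in $\gamma$.*

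*(b) Suppose that each $\ell_t$ is nonnegative and $C^2$, with $\nabla^2\ell_t\preceq\beta I$. If $x_{t+1}=x_t-\gamma\nabla\ell_t(x_t)$, then $(2-\beta\gamma)^2\sum_t\ell_t(x_t)$ is nonincreasing on $0<\gamma<2/\beta$.*

## 4 Adaptive strategies and the price of not knowing $\gamma$

Corollary 3.2(a) already extends the guarantee of any aggregation from its grid to the rates in between. A geometric grid of ratio $1+\varepsilon$ loses at most $\varepsilon\sigma^2\gamma T/2$ against any $\gamma$ in its range.

To remove this term we aggregate on nested grids, following the chaining method of Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Validity comes from adding an integrator to the forecast, as in Angelopoulos et al. (2023). The experts are the mean levels
$$
f_t(\gamma)=\mathbb E\theta_t=b_t+\gamma(1/2-\alpha),
$$
which are deterministic and known before round $t$.

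**Algorithm 1.** For $n=1,2,4,\dots$, treat the rounds $n\le t<2n$ as follows.

1. Let $H=\lceil2\log(2n)\rceil$ and $D=\lceil\frac12\log_2n\rceil$. For $0\le j\le D$, let $\Gamma_j=\{\exp(-k2^{-j}):k=0,\dots,H2^j\}$. For $j\ge1$, the parent $\pi_j(\gamma)$ of $\gamma\in\Gamma_j$ is the least point of $\Gamma_{j-1}$ that is at least $\gamma$. Set $c_n=0$.
2. In round $t$, put $x_t^{0,\gamma}=f_t(\gamma)$ for $\gamma\in\Gamma_0$. Put $x_t^{j,\gamma}=f_t(\gamma)-f_t(\pi_j(\gamma))$ for $j\ge1$ and $\gamma\in\Gamma_j$.
3. On each $\Gamma_j$, take probability weights $w_t^{j,\gamma}\propto\exp\big(-\eta_j\sum_{n\le s<t}\hat g_sx_s^{j,\gamma}\big)$, where $\eta_j=2^j\sqrt{\log|\Gamma_j|/n}$.
4. Output $\hat\theta_t=c_t+\sum_j\sum_{\gamma\in\Gamma_j}w_t^{j,\gamma}x_t^{j,\gamma}$.
5. Observe $u_t$. Set $\hat g_t=\alpha-\mathbf 1\{u_t>\hat\theta_t\}$ and $c_{t+1}=c_t-\hat g_t/\sqrt n$.

For any method, write $\widehat P_T=\sum_{t\le T}\rho(\hat\theta_t,u_t)$.

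**Theorem 4.1.** *There is a universal constant $C$ such that, for every sequence and every $T$, Algorithm 1 satisfies*
$$
\Big|\frac1T\sum_{t\le T}\mathbf 1\{u_t>\hat\theta_t\}-\alpha\Big|\le\frac{20}{\sqrt T},
$$
$$
\widehat P_T\le\inf_{0<\gamma\le1}P_T(\gamma)+C\sqrt{T\log\log(T+2)}, \tag{6}
$$
$$
\widehat P_T\le\inf_{0<\gamma\le1}\big\{P^\circ_T(\gamma)+\sigma^2\gamma T\big\}+C\sqrt{T\log\log(T+2)}. \tag{7}
$$

**Theorem 4.2.** *Consider any online method, possibly randomised and not necessarily valid.*

*(a) For all $T\ge T_0(\alpha)$, there is a sequence in $\{0,1\}^T$ on which*
$$
\mathbb E\widehat P_T\ge\inf_{0<\gamma\le1}P_T(\gamma)+\frac{\sigma}{25}\sqrt{T\log\log T}.
$$

*(b) Let $0<\gamma_0\le(1-\alpha)/8$, $\varepsilon>0$ and $T\ge1$. There are a rate $\gamma\in[\gamma_0,\gamma_0+\varepsilon]$ and a sequence in $[0,1]^T$ such that*
$$
P_T^\circ(\gamma)\le1\qquad\text{and}\qquad\mathbb E\widehat P_T\ge\Big(\sigma^2-\frac{4\gamma_0}{1-\alpha}\Big)\gamma_0T-2.
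$$

**Interpretation.** The rate in (6) is minimax optimal. The linear term in (7) cannot be removed, and its constant is sharp as $\gamma\to0$. In particular, no grid lets AgACI match the best rate with the usual start on all sequences. The sequence in part (b) encodes its future in the digits of $\gamma$. One random draw removes this effect, which makes $P_T$ the natural benchmark.

**Moving calibration sets.** With a sliding calibration set, (6) concerns the loss on ranks. A variant handles the interval score itself. Let the scores $s_t$ lie in $[0,1]$, and let $Q_t:\mathbb R\to[0,1]$ be arbitrary nondecreasing functions, each known before round $t$. For a known horizon $T$, the variant has coverage error $O(T^{-1/2})$. Its regret against $\mathbb E\sum_t\rho(Q_t(\theta_t),s_t)$ is $O(\sqrt{T\log T})$, simultaneously for all $\gamma\in[1/T,1]$. See Appendix B.1.

## 5 Conclusion

On every time series, a larger learning rate moves the misses of ACI towards smaller scores, at a cost that is at most linear in the rate. The best rate can be learned while keeping long-run coverage, and Theorems 4.1 and 4.2 give the price of doing so.

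These results have limits. The monotonicity law fails for the length alone, for which we obtain the exact derivative and the bounds of Theorem 3.3. With a moving calibration set, Section 3 orders ranks rather than residuals. The coverage bound of Algorithm 1 is weaker than the $O(1/(\gamma T))$ bound of a single ACI. We leave open whether the loss is exactly monotone in the coefficient of a Gaussian AR(1) process.

# Appendices

Appendix A proves the results of Sections 2 and 3. Appendix B proves those of Section 4.

## A Proofs of the results of Sections 2 and 3

Put $g_t=(b_t-b_{t+1})/\gamma$. Outside contact times, $g_t\in\{\alpha,\alpha-1\}$. Since $b_{t+1}$ lies between $b_t$ and $u_t$, we always have $b_t\in[0,1]$.

### A.1 Proof of Lemma 2.1

We have $\theta_1\in I_1$. Suppose that $\theta_t\in I_t$. As $b_{t+1}$ is the projection of $u_t$ on the closure of $I_t$, we have $\theta_t<u_t$ if and only if $\theta_t<b_{t+1}$. Whether or not this inequality holds,
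$$
\theta_t+\gamma e_t\in[b_{t+1},\ b_{t+1}+\gamma).
$$
Subtracting $\gamma\alpha$ gives $\theta_{t+1}\in I_{t+1}$.

Next, $\theta_t\equiv\theta_1-\gamma\alpha(t-1)$ modulo $\gamma$, and this residue is uniform. The half-open interval $I_t$ has length $\gamma$ and does not depend on $V$. Hence $\theta_t$ is uniform on $I_t$, and $p:=\mathbb Ee_t=\mathbb P(\theta_t<b_{t+1})=\alpha-g_t$.

The second identity in (2) can be written as
$$
\mathbb E\rho(\theta_t,u_t)=\sigma^2\gamma/2+m_t,\qquad m_t=g_t(b_t-u_t)-\gamma g_t^2/2. \tag{8}
$$
Outside contact times, the loss equals $g_t(\theta_t-u_t)$. Its mean is $g_t(b_t-u_t)+\gamma g_t(1/2-\alpha)$, and $g_t^2+(1-2\alpha)g_t=\sigma^2$ gives (8). At a contact time, integration gives
$$
\mathbb E\rho(\theta_t,u_t)=\tfrac\gamma2\big[(1-\alpha)p^2+\alpha(1-p)^2\big]=\tfrac\gamma2(\sigma^2+g_t^2).
$$
This is (8), because $b_t-u_t=\gamma g_t$. ∎

### A.2 Proof of Theorem 3.1

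By induction, each $b_t$ is continuous and piecewise affine in $\gamma$, with finitely many pieces. By (2), $P_T$ and $M_T^Q$ are continuous.

After finitely many values of $\gamma$ are removed, the contact times are locally constant, and so is $g_t$ at all other times. Thus $b_t-a_t$ is locally a constant multiple of $\gamma$, and
$$
\delta_t:=\frac{db_t}{d\gamma}=\frac{b_t-a_t}{\gamma}. \tag{9}
$$

*Proof of (3).* Outside contact times $g_t$ is locally constant. At contact times $m_t=(b_t-u_t)^2/(2\gamma)$. In both cases,
$$
\frac{dm_t}{d\gamma}=g_t\delta_t-\frac{g_t^2}{2}=\frac{\delta_t^2-(\delta_t-g_t)^2}{2}.
$$
Outside contact times, $\delta_t-g_t=\delta_{t+1}$. At the $i$-th contact time, $\delta_t-g_t=(z_i-z_{i-1})/\gamma$ and $\delta_{t+1}=0$. Finally, $\delta_1=0$ and $\delta_{T+1}=(z_{n+1}-z_n)/\gamma$. Summing over $t$ gives (3).

*Proof of (4).* Outside contact times $\mathbb Ee_t$ is locally constant. At the $i$-th contact time, $\mathbb Ee_t-\alpha=(u_t-b_t)/\gamma$. By (9), its derivative is $-(z_i-z_{i-1})/\gamma^2$. This proves the identity. For the sign, let
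$$
G(x)=\int_{z_0}^x\big(Q(v)-Q(z_0)\big)\,dv\ \ge0.
$$
Since $Q$ is nondecreasing,
$$
\big(Q(z_i)-Q(z_0)\big)(z_i-z_{i-1})\ge G(z_i)-G(z_{i-1}). \tag{10}
$$
The sum in (4) is therefore at least $G(z_n)\ge0$.

*Proof of (5).* Differentiate $\mathbb EQ(\theta_t)=\int_0^1Q(b_t+\gamma(v-\alpha))\,dv$ under the integral, by dominated convergence, and use (9). ∎

### A.3 Proof of Corollary 3.2

(a) Integrate (3). For the constant sequence, all the $z_i$ coincide.

(b) Apply (4) to $Q(u)=\mathbf 1\{u>v\}$.

(c) With $G$ as above,
$$
\rho\big(Q(\theta_t),Q(u_t)\big)=(e_t-\alpha)G'(u_t)+\frac{G(\theta_t)-G(\theta_{t+1})+R_t}{\gamma},
$$
where $R_t=G(\theta_{t+1})-G(\theta_t)-G'(\theta_t)(\theta_{t+1}-\theta_t)$ satisfies
$$
0\le R_t\le\Lambda\gamma^2(e_t-\alpha)^2/2. \tag{11}
$$
Let $\Phi(\gamma)=M_T^Q(\gamma)-G(b_{T+1})/\gamma$. This function is continuous. By (4), (9) and (10), outside a finite set,
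$$
\Phi'(\gamma)=-\frac1{\gamma^2}\Big[\sum_{i=1}^{n+1}G'(z_i)(z_i-z_{i-1})-G(z_{n+1})\Big]\le0.
$$
Moreover,
$$
P_T^Q-\Phi=\frac1\gamma\sum_t\mathbb ER_t+\frac{\mathbb EG(\theta_1)}{\gamma}+\frac{G(b_{T+1})-\mathbb EG(\theta_{T+1})}{\gamma}.
$$
We bound the three terms. From $(e_t-\alpha)^2=\sigma^2+(1-2\alpha)(e_t-\alpha)$ and (2), we get $\sum_t\mathbb E(e_t-\alpha)^2\le\sigma^2T+1/\gamma$. So the first term lies in $[0,\Lambda(\sigma^2\gamma T+1)/2]$. The second lies in $[0,\Lambda/2]$. For $\gamma\le1$, all points of $I_{T+1}$ are within $1$ of $z_0$, so $|G'|\le\Lambda$ there. The third term thus lies in $[-\Lambda,\Lambda]$.

Therefore $-\Lambda\le P_T^Q-\Phi\le\Lambda(\sigma^2\gamma T/2+2)$. Use the upper bound at $\gamma'$ and the lower bound at $\gamma$.

(d) Let $\theta_t$ and $\tilde\theta_t$ be two runs with the same rate and any two values of $V$. Both lie in $I_t$, and their difference is constant modulo $\gamma$. So $\theta_t-\tilde\theta_t\in\{d,d-\gamma\}$ for a fixed $d\in[0,\gamma)$. By convexity,
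$$
\rho(\theta_t,u_t)-\rho(\tilde\theta_t,u_t)\le(\alpha-e_t)(\theta_t-\tilde\theta_t)\le\sigma^2\gamma+(\alpha-e_t)\big(d-\gamma(1-\alpha)\big).
$$
Indeed, the last expression equals $\alpha d$ if $e_t=0$ and $(1-\alpha)(\gamma-d)$ if $e_t=1$. Now $|\sum_t(\alpha-e_t)|=|\theta_1-\theta_{T+1}|/\gamma\le2/\gamma$. By symmetry, the two cumulative losses differ by at most $\sigma^2\gamma T+2$. Averaging over one of the starts gives the first claim. The second follows from (a).

(e) Making $k$ steps of (1) towards the same value at rate $\gamma$ amounts to one step at rate $k\gamma$. The last term of (2) telescopes over these $k$ steps. The loss per round on the repeated sequence is therefore
$$
\frac{\sigma^2\gamma}2+\Big(\frac{P_T(k\gamma)}{T}-\frac{\sigma^2k\gamma}2\Big),
$$
which is nonincreasing in $k$ by (3). ∎

### A.4 Proof of Theorem 3.3

(i) We use the backward construction of Loynes (1962). The map $b_t\mapsto b_{t+1}$ is nondecreasing and $1$-Lipschitz on $[0,1]$. Start the recursion at time $-s$, from $0$ and from $1$. As $s\to\infty$, the two trajectories converge monotonically to stationary solutions $b^-_t\le b_t^+$. Their gap is stationary and nonincreasing in $t$, so it is almost surely constant in $t$.

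Let $E_t$ be the event $b_t^--\gamma\alpha<u_t<b_t^-+\gamma(1-\alpha)$. If $\mathbb P(E_0)=0$, then almost surely
$$
\exp(2\pi i\,b_1^-/\gamma)=e^{-2\pi i\alpha}\exp(2\pi i\,b_0^-/\gamma).
$$
The shift would then have an eigenvalue different from $1$, contrary to weak mixing. So $\mathbb P(E_0)>0$, and $E_t$ occurs infinitely often. On $E_t$ a positive gap would decrease strictly. Hence $b^-=b^+=:b^*$.

Both $b_t$ and $b_t^*$ lie between the trajectories started from $0$ and $1$ at time $1$. The gap between those trajectories is nonincreasing. By stationarity it tends in law to $b_0^+-b_0^-=0$. Thus $b_t-b_t^*\to0$ almost surely.

Finally, for some $\varepsilon>0$, the inequalities defining $E_t$ hold infinitely often with margin $\varepsilon$. At such a time with $|b_t-b_t^*|<\varepsilon$, both recursions move to $u_t$. They agree from then on.

(ii) Let $\omega_t=\theta_1/\gamma+\alpha-\alpha(t-1)$ modulo $1$. By the proof of Lemma 2.1,
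$$
\theta_t=b_t-\gamma\alpha+\gamma\{\omega_t-b_t/\gamma\}, \tag{12}
$$
where braces denote the fractional part. By (i), we may replace $b_t$ by $b_t^*$.

Suppose that $\alpha$ is rational. Then $\omega_t$ is periodic. All powers of a weakly mixing shift are ergodic, so Birkhoff's theorem applies along each residue class. The limit is the expectation obtained by taking $\omega$ in (12) uniform on the orbit of $\omega_1$, independently of the data. Averaging over $V$ makes $\omega$ uniform on the circle, which gives the law of $\theta^*$.

Suppose that $\alpha$ is irrational. The product of the shift with the rotation is ergodic. Hence, for continuous $F$ and integers $k\ne0$, the averages of $F(b_t^*,u_t)e^{2\pi ik\omega_t}$ tend to $0$ almost surely. This holds for every $\omega_1$, since $\omega_1$ contributes only a constant factor. The empirical law of $(b_t^*,u_t,\omega_t)$ therefore converges weakly to the law of $(b_0^*,u_0)$ times Lebesgue measure. The map (12) is continuous outside a null set of this limit, and the claim follows.

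(iii) Let $e=\mathbf 1\{u_0>\theta^*\}$. By (2) and stationarity, $\mathbb Ee=\alpha$. By (2), (i) and Birkhoff's theorem,
$$
M_T^Q(\gamma)/T\longrightarrow\alpha\big(S_{\rm miss}(\gamma)-\mathbb EQ(u_0)\big).
$$
So $S_{\rm miss}$ is nonincreasing by (4). Since $\alpha S_{\rm miss}+(1-\alpha)S_{\rm cov}=\mathbb EQ(u_0)$, the function $S_{\rm cov}$ is nondecreasing.

Put $J=\mathbb E[(\alpha-e)Q(\theta^*)]$. By the argument of Lemma 2.1, $\theta^*+\gamma(e-\alpha)$ has the same law as $\theta^*$. Hence $\gamma J$ is the mean of the remainder in (11) for this step, and $0\le J\le\Lambda\sigma^2\gamma/2$.

The mean interval score is
$$
2\mathbb EQ(\theta^*)+\tfrac2\alpha\mathbb E\big[e\,(Q(u_0)-Q(\theta^*))\big]=2S_{\rm miss}+2J/\alpha,
$$
and it is at least the mean length. For the lower bound,
$$
(1-\alpha)S_{\rm cov}\le\mathbb E[(1-e)Q(\theta^*)]=(1-\alpha)\mathbb EQ(\theta^*)+J.\qquad∎
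$$

### A.5 Proof of Proposition 3.4

(a) Let $\gamma'=\gamma+\varepsilon$ with $\varepsilon>0$, and let $y_t$ be the iterates at rate $\gamma'$. Write $F_t^\gamma(x)=\min_v\{\ell_t(v)+\|v-x\|^2/(2\gamma)\}$.

Put $g=(y_t-y_{t+1})/\gamma'\in\partial\ell_t(y_{t+1})$ and $w=y_{t+1}+\gamma g$. Then $\operatorname{prox}_{\gamma\ell_t}(w)=y_{t+1}$ and $\nabla F_t^\gamma(w)=g$. So $w$ minimises $F_t^\gamma+\|\cdot-y_t\|^2/(2\varepsilon)$, with minimum value $F_t^{\gamma'}(y_t)$. By strong convexity,
$$
F_t^{\gamma'}(y_t)-F_t^\gamma(x_t)\le\frac{\|x_t-y_t\|^2-\|x_t-w\|^2}{2\varepsilon}.
$$
The proximal map is nonexpansive, so $\|x_t-w\|\ge\|x_{t+1}-y_{t+1}\|$. Sum over $t$ and use $x_1=y_1$.

(b) Put $\delta_t=dx_t/d\gamma$, $g=\nabla\ell_t(x_t)$, $w=\gamma\nabla^2\ell_t(x_t)\delta_t$ and $s=\beta\gamma/2$. Then
$$
\delta_{t+1}=\delta_t-g-w,\qquad2\langle\delta_t,w\rangle\ge\frac{\|w\|^2}{s},\qquad\|g+w\|^2\le\frac{\|g\|^2}{1-s}+\frac{\|w\|^2}s.
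$$
Hence $2\langle g,\delta_t\rangle\le\|\delta_t\|^2-\|\delta_{t+1}\|^2+\|g\|^2/(1-s)$. Also $\delta_1=0$, and $\|g\|^2\le2\beta\ell_t(x_t)$ by nonnegativity and smoothness. The total loss $A(\gamma)$ therefore satisfies $A'\le2\beta A/(2-\beta\gamma)$, which is the claim. ∎

## B Proofs of the results of Section 4

### B.1 Proof of Theorem 4.1

Fix an epoch $n$. All sums over $t$ below run over an initial segment of this epoch.

By (9), $|\gamma f_t'(\gamma)|=|f_t(\gamma)-a_t|\le3/2$ on $(0,1]$. So $f_t$ is $3/2$-Lipschitz in $\log\gamma$. As $|f_t|\le3/2$ too, we have $|x_t^{j,\gamma}|\le\frac32\,2^{-j}$ for all $j$.

*Coverage.* We have $|\hat\theta_t-c_t|\le3$. Thus $c_t$ decreases when $c_t>4$ and increases when $c_t<-4$. It follows that $|c_t|\le5$ and $|\sum_t\hat g_t|\le5\sqrt n$. Summing over epochs, with $\sum_{n\le T}\sqrt n\le4\sqrt T$ over powers of two, gives the coverage bound.

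*Regret.* Fix $\gamma\in(0,1]$. Let $\gamma_D$ be the least point of $\Gamma_D$ that is at least $\gamma$, and put $\gamma_{j-1}=\pi_j(\gamma_j)$. Then $\sum_jx_t^{j,\gamma_j}=f_t(\gamma_D)$.

Moreover, $|f_t(\gamma_D)-f_t(\gamma)|\le3/(2\sqrt n)$. For $\gamma\ge e^{-H}$ this is the Lipschitz bound. For smaller $\gamma$, both values are within $te^{-H}\le1/(2n)$ of $b_1$.

By convexity, $\rho(\hat\theta_t,u_t)-\mathbb E\rho(\theta_t,u_t)\le\hat g_t(\hat\theta_t-f_t(\gamma))$. The regret in the epoch is therefore at most
$$
\sum_t\hat g_tc_t+\sum_{j=0}^D\sum_t\hat g_t\Big(\sum_{\nu\in\Gamma_j}w_t^{j,\nu}x_t^{j,\nu}-x_t^{j,\gamma_j}\Big)+\tfrac32\sqrt n.
$$
Expanding $c_{t+1}^2$ and summing shows that the first term is at most $\sqrt n/2$.

For the second term we use Theorem 2.2 of Cesa-Bianchi and Lugosi (2006). With $N$ experts, rate $\eta$ and losses in an interval of length $B$, exponential weights have regret at most $(\log N)/\eta+\eta nB^2/8$ over at most $n$ rounds. Level $j$ thus contributes at most $3\cdot2^{-j}\sqrt{n\log|\Gamma_j|}$. As $|\Gamma_j|\le2^{j+1}H$, the total is $O(\sqrt{n\log(2H)})$.

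Summing over epochs gives (6). Corollary 3.2(d) then gives (7). ∎

*Moving calibration sets.* Use the experts $f_t(\gamma)=\mathbb EQ_t(\theta_t)=\gamma^{-1}\int_{I_t}Q_t$ and predict the half-length directly. By (9), the ends of $I_t$ move with $\gamma$ at speed at most $2/\gamma$. So $f_t$ is $5T^2$-Lipschitz on $[1/T,1]$. Run steps 2–5 with $s_t$ in place of $u_t$, on a single epoch of length $T$, with a single grid of mesh $T^{-3}$. The argument above gives the bounds stated in Section 4.

### B.2 Proof of Theorem 4.2(a)

Let the $u_t$ be i.i.d. Bernoulli$(\alpha)$, and put $\xi_t=u_t-\alpha$. Expectations are now over the data, and constants may depend on $\alpha$. Since $\min_\theta\mathbb E\rho(\theta,u_t)=\sigma^2$, every method has expected loss at least $\sigma^2T$.

We exhibit many nearly independent rates. Set
$$
m=\lfloor\sqrt{\log T}\rfloor,\qquad q=T^{-1/(12m)}\le e^{-m/12},\qquad\gamma_k=T^{-1/3}q^k\quad(1\le k\le m).
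$$
Then $\gamma_k\le q$ and $1/(\gamma_k\sqrt T)\le T^{-1/12}\le q$.

**Step 1: reduction to martingales.** For one of these rates, put $x_t=b_t-1/2$. By (1), $x_{t+1}$ is the projection of $x_t+\gamma\xi_t$ on $[-1/2,1/2]$. Let $r_t=x_t+\gamma\xi_t-x_{t+1}$, so that $|r_t|\le\gamma$. From $(x_t+\gamma\xi_t)^2=x_{t+1}^2+|r_t|+r_t^2$ we obtain
$$
\mathbb E\sum_t|r_t|\le\sigma^2\gamma^2T+\tfrac14\le\gamma^2T. \tag{13}
$$
Also $(b_{t+1}-u_t)^2=(b_t+\gamma\xi_t-u_t)^2-r_t^2$. So (2) gives
$$
P_T(\gamma)=\sum_t\xi_t\big(u_t-\tfrac12\big)-\sum_t\xi_tx_t+\frac\gamma2\sum_t(\sigma^2-\xi_t^2)+\sum_t\frac{r_t^2}{2\gamma}.
$$
The last two terms have $L^1$ norm $O(T^{1/3})$. Write $x_t^k$ and $r_t^k$ for the rate $\gamma_k$, and let $W_k=\sum_t\xi_tx_t^k$. Then
$$
\mathbb E\min_kP_T(\gamma_k)\le\sigma^2T-\mathbb E\max_kW_k+O(mT^{1/3}). \tag{14}
$$

**Step 2: the martingales are nearly orthogonal.** Let $\chi(x)=x$ or $\chi(x)=x^2-1/12$. Both have integral zero on $[-1/2,1/2]$. So there is a polynomial $\psi$ with $\psi''=\chi$ and $\psi'(\pm1/2)=0$. Taylor's formula gives
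$$
\psi(x^j_{t+1})-\psi(x^j_t)=\tfrac12\sigma^2\gamma_j^2\chi(x_t^j)+\gamma_jd_t+O(\gamma_j^3+\gamma_j|r_t^j|),
$$
where the $d_t$ are bounded martingale differences.

Multiply by $y_t$, where either $y_t=1$ or $y_t=x_t^k$ with $k>j$, and sum over $t$. By summation by parts, the left side becomes
$$
O(1)-\sum_t\psi(x_{t+1}^j)(y_{t+1}-y_t).
$$
When $y_t=x_t^k$, we have $y_{t+1}-y_t=\gamma_k\xi_t-r_t^k$ and $\psi(x_{t+1}^j)=\psi(x_t^j)+O(\gamma_j)$. With (13), the left side has $L^1$ norm $O(\gamma_j\sqrt T+q\gamma_j^2T)$ for either choice of $y_t$.

The last two terms on the right contribute $O(\gamma_j\sqrt T+\gamma_j^3T)$. Dividing by $\gamma_j^2$ yields $\mathbb E|\sum_ty_t\chi(x_t^j)|=O(qT)$. By Markov's inequality, the event
$$
\mathcal A=\Big\{\Big|\sum_tx_t^jx_t^k-\tfrac T{12}\mathbf 1\{j=k\}\Big|\le\sqrt q\,T\ \text{ for all }j,k\Big\}
$$
satisfies $\mathbb P(\mathcal A^c)=O(m^2\sqrt q)$.

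**Step 3: one martingale is large.** Let $\lambda=\sqrt{2\log m/(\sigma^2T)}$ and $Z_k=\prod_t(1+\lambda\xi_tx_t^k)$. For large $T$, both $Z_k$ and $Z_jZ_k/\prod_t(1+\lambda^2\sigma^2x_t^jx_t^k)$ are terminal values of positive martingales with mean one. Hence
$$
\mathbb EZ_k^2\le e^{\lambda^2\sigma^2T/4}=\sqrt m,\qquad\mathbb E[Z_jZ_k\mathbf 1_{\mathcal A}]\le e^{2\sqrt q\log m}=1+o(1)\quad(j\ne k).
$$
For $\bar Z=m^{-1}\sum_kZ_k$, this gives $\mathbb E[\bar Z^2\mathbf 1_{\mathcal A}]\le1+o(1)$. By Cauchy–Schwarz,
$$
\mathbb E[\bar Z\mathbf 1_{\mathcal A}]\ge1-m^{1/4}\mathbb P(\mathcal A^c)^{1/2}=1-o(1).
$$
So $\mathbb E[(\bar Z-1)^2\mathbf 1_{\mathcal A}]\to0$. With probability tending to one, some $Z_k$ is at least $1/2$.

Each martingale $\sum_t(\xi_t^2-\sigma^2)(x_t^k)^2$ has $L^2$ norm at most $\sqrt T$. Together with $\mathcal A$, this shows that, with probability tending to one and for all $k$,
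$$
\log Z_k=\lambda W_k-\frac{\lambda^2}2\sum_t\xi_t^2(x_t^k)^2+O(\lambda^3T)=\lambda W_k-(1+o(1))\frac{\lambda^2\sigma^2T}{24}.
$$
Since $\lambda^2T\to\infty$, we get, with probability tending to one,
$$
\max_kW_k\ge(1-o(1))\frac{\lambda\sigma^2T}{24}=(1-o(1))\frac{\sigma}{24}\sqrt{T\log\log T}.
$$
As $\max_kW_k\ge W_1$ and $\mathbb E|W_1|\le\sqrt T$, the same lower bound holds for $\mathbb E\max_kW_k$. By (14), the claimed inequality holds on average over the data, and hence for some sequence. ∎

### B.3 Proof of Theorem 4.2(b)

We hide random bits in the digits of $\gamma$. This device goes back to the analysis of thresholds by Littlestone (1988). Gupta and Roughgarden (2017) use it for parameter tuning.

Assume without loss of generality that $\varepsilon\le\gamma_0/T^2$, and put $N=(1-\alpha)/(2\gamma_0)\ge4$. Define $w_1=0$ and $w_{t+1}=w_t+B_t-\alpha$, where:

- $B_t=0$ if $w_t>-1$;
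- $B_t=1$ if $w_t<1-N$;
- otherwise the round is *free*, and $B_t$ is a fresh Bernoulli$(\alpha)$ variable.

Then $-N\le w_t<0$ for $t\ge2$.

Let $K_1=[\gamma_0,\gamma_0+\varepsilon]$. Let $K_{t+1}$ be the closed right third of $K_t$ if $B_t=1$, and its closed left third otherwise. Write $\kappa_t$ for the midpoint of $K_t$, and set
$$
u_t=1-\alpha+\kappa_tw_t\in[0,1],\qquad\gamma=\kappa_{T+1}.
$$

**ACI is almost exact.** We claim that $\theta_t=1-\alpha+\gamma w_t$ for the usual start. This is true at $t=1$. If it holds at time $t$, then $e_t=1$ exactly when $w_t<0$ and $\gamma>\kappa_t$, that is, when $B_t=1$. This proves the claim by induction. Hence $|\theta_t-u_t|\le\varepsilon T$, and $P_T^\circ(\gamma)\le\varepsilon T^2\le1$.

**No online method is.** The values $u_1,\dots,u_t$ depend only on $B_1,\dots,B_{t-1}$. Moreover, $u_{t+1}$ is within $\varepsilon T$ of
$$
1-\alpha+\gamma_0(w_t-\alpha)+\gamma_0B_t.
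$$
If round $t$ is free, every method therefore has conditional expected loss at least $\sigma^2\gamma_0-\varepsilon T$ in round $t+1$.

It remains to bound the number $F$ of rounds $t<T$ that are not free. In a free round, $(w_t+N/2)^2$ increases by $\sigma^2\le1$ in conditional mean. In any other round, $|w_t+N/2|\ge N/4$, and the step points towards $-N/2$ and has size at least $\sigma^2$. The increment is then at most $1-\sigma^2N/2$. Summing gives
$$
0\le\frac{N^2}4+T-\frac{\sigma^2N}2\,\mathbb EF,\qquad\text{so}\qquad\sigma^2\,\mathbb EF\le\frac N2+\frac{2T}N.
$$
On average over the bits, the loss of the method is thus at least
$$
\sigma^2\gamma_0(T-1-\mathbb EF)-1\ \ge\ \Big(\sigma^2-\frac{4\gamma_0}{1-\alpha}\Big)\gamma_0T-2.
$$
Some realisation of the bits attains this bound, and $P_T^\circ(\gamma)\le1$ holds for every realisation. ∎
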